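\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Corr}{\mathsf{Corr}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Crossing the Kesten--Stigum bound with $\log\log n$ communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chin, Mossel, Sohn and Wein (2025) showed that in the symmetric sparse stochastic block model on $n$ vertices, it takes about $\sqrt n$ communities for efficient recovery to become possible below the Kesten--Stigum (KS) bound. We determine how many communities it takes when their sizes and connection probabilities may differ, which is the generality in which the KS conjecture was posed. The answer is $(1+o(1))\log_2\log n$, with hardness understood in the low-degree sense.

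More precisely, let $d$ be the common expected degree and $\lambda$ the second eigenvalue. Suppose that $d\lambda^2<1$, and allow $\log\log n/\log(1/\chi)$ communities. If $d\lambda^{1/\chi}>1$, we construct a model in which every community has size $o(n)$ and a polynomial-time algorithm labels a constant fraction of the vertices correctly. This fraction tends to one as $d\lambda\to\infty$. If $d\lambda^{1/\chi}<1$, then in every model with edge probabilities at least $d/(n\log n)$, polynomials of degree $n^{1-\eps}$ fail at weak recovery. For each fixed number of communities, we also find the exact exponent of the size up to which a community can be recovered below the KS bound.
\end{abstract}

\section{Introduction}

In the sparse \emph{stochastic block model}, each of $n$ vertices receives an independent label $\sigma_v$ from a distribution $\pi$ on $q$ labels. Given the labels, each pair $uv$ is an edge independently with probability $dW_{\sigma_u\sigma_v}/n$. The matrix $W$ is symmetric and satisfies $\sum_b W_{ab}\pi_b=1$ for all $a$, so that the expected degree is asymptotically $d$ in every community. The label of a neighbor is then governed by the reversible Markov matrix $P_{ab}=W_{ab}\pi_b$. We write $\lambda(P)$ for the second largest absolute value of its eigenvalues. The task of \emph{weak recovery} is to label a fraction $\max_a\pi_a+\Omega(1)$ of the vertices correctly, up to a permutation of the labels.

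Decelle, Krzakala, Moore and Zdeborov\'a~\cite{DKMZ} predicted that for fixed parameters, efficient inference stops at the \emph{Kesten--Stigum (KS) bound} $d\lambda(P)^2=1$. Above the bound, a partition correlated with the labels can be found in polynomial time~\cite{Mas,MNS,BLM,AS}. Below it, the main evidence for hardness is the failure of low-degree polynomials~\cite{HS,SW25}.

Chin, Mossel, Sohn and Wein~\cite{CMSW} asked whether this prediction survives when the number of communities grows. They studied the symmetric model with $q=n^\chi$ communities of equal size. For $\chi<1/2$ they proved low-degree hardness below the KS bound. For $\chi>1/2$ they gave an efficient algorithm that works when $d\lambda^{1/\chi}>C\log^2d$, and so crosses the bound. Carpentier, Giraud and Verzelen~\cite{CGV1,CGV2} confirmed the new threshold up to powers of $\log n$ and extended it to denser graphs. Further evidence of hardness for symmetric models with growing $q$ appears in~\cite{DHSS,Li}.

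These results suggest that the KS bound holds until the number of communities is very large. However, they all assume equal sizes, and the original prediction does not. This leads to our question:
\begin{quote}
\centering\emph{How many communities does a block model need before the KS bound\\ can be crossed in polynomial time?}
\end{quote}
We show that $(1+o(1))\log_2\log n$ communities are enough, and that low-degree polynomials fail with fewer. The signal-to-noise ratio $d\lambda^{1/\chi}$ of~\cite{CMSW} governs the whole transition, with the scale $n^\chi$ replaced by $\log_{1/\chi}\log n$.

\subsection{Main results}

Fix $d>1$ and $\lambda\in(0,1)$, and define $\kappa$ by $\lambda=d^{-\kappa}$. The region $d\lambda^2<1<d\lambda$ corresponds to $1/2<\kappa<1$, and $d\lambda^{1/\chi}>1$ means $\chi>\kappa$. We write $S_a=\{v:\sigma_v=a\}$ and call $\pi_a$ the \emph{measure} of the label $a$.

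\begin{definition}
Let $\cM_n(q,d,\lambda)$ be the set of block models as above with at most $q$ labels, $\lambda(P)\le\lambda$, and $1/\log n\le W_{ab}\le n/d$ for all $a,b$. For $\chi\in(0,1)$, put
\[ q_\chi=\frac{\log\log n}{\log(1/\chi)}. \]
\end{definition}

Both $\pi$ and $W$ may depend on $n$. The lower bound on $W$ asks only that a vanishing fraction of the edges be pure noise.

\subsubsection{Achievability of efficient recovery}

For $s>1$, let $t$ be the positive solution of $t=1-e^{-st}$, and put $\zeta(s)=\Pr(\mathrm{Poi}(st)\ge2)$. This is the relative size of the $2$-core of a random graph with mean degree $s$. It is positive and tends to $1$ as $s\to\infty$. Our algorithms are randomized and are given the parameters of the model.

\begin{theorem}\label{thm:alg}
Let $\chi\in(0,1)$ and suppose $d\lambda^2<1<d\lambda^{1/\chi}$. For large $n$ there are models in $\cM_n(q_\chi,d,\lambda)$, with $\max_a\pi_a\to0$, for which a polynomial-time algorithm labels at least $(\zeta(d\lambda)-o(1))n$ vertices correctly with probability $1-o(1)$.
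\end{theorem}

For example, take $d=1000$ and $\lambda=1/100$, so that $d\lambda^2=0.1$. Then $2.5\log\log n$ communities suffice for an accuracy of $99.9\%$.

\subsubsection{Low-degree hardness of recovery}

Let $Y=(Y_e)$ be the edge indicators. Following~\cite{SW22}, for a nonzero mean-zero function $g$ of the labels we set
\[ \Corr_{\le D}(g)=\sup_{\deg f\le D}\frac{\E[f(Y)\,g]}{\sqrt{\E[f(Y)^2]\,\E[g^2]}}. \]

\begin{theorem}\label{thm:hard}
Let $\chi\in(0,1)$ and $\eps>0$, and suppose $d\lambda^{\min\{2,1/\chi\}}<1$. There is $c>0$ such that the following holds for large $n$. In every model in $\cM_n(q_\chi,d,\lambda)$, for every polynomial $f$ of degree at most $n^{1-\eps}$ and every function $g$ with $|g|\le1$,
\[ \big|\mathrm{Cov}\big(f(Y),g(\sigma_1,\sigma_2)\big)\big|\le e^{-(\log n)^c}\sqrt{\mathrm{Var}\,f(Y)}. \]
\end{theorem}

The usual target is $g=\one\{\sigma_1=\sigma_2\}-\sum_a\pi_a^2$, whose variance is at least $(1-\max_a\pi_a)/q$. Weak recovery only makes sense when $\max_a\pi_a\le1-\Omega(1)$, and in that case the theorem gives $\Corr_{\le n^{1-\eps}}(g)=o(1)$.

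\subsubsection{Phase transition at $\log_2\log n$ communities}

We apply Theorem~\ref{thm:hard} with $\chi=1/2$, and Theorem~\ref{thm:alg} with $1/2<\kappa<\chi$.

\begin{corollary}
Fix $d>1$.
\begin{enumerate}
\item If $d\lambda^2<1$, then recovery is low-degree hard, in the sense of Theorem~\ref{thm:hard}, in every model in $\cM_n(\log_2\log n,d,\lambda)$.
\item For every $\eps>0$ there are $\lambda$ with $d\lambda^2<1$ and models in $\cM_n((1+\eps)\log_2\log n,d,\lambda)$ in which weak recovery is possible in polynomial time.
\end{enumerate}
\end{corollary}

\subsubsection{A fixed number of communities}

The same phenomenon appears for fixed $q$, at the level of polynomially small communities.

\begin{theorem}\label{thm:fixed}
Fix $q\ge2$ and $\eps>0$, and suppose $d\lambda^2<1<d\lambda$. The following hold for large $n$.
\begin{enumerate}
\item There are models in $\cM_n(q,d,\lambda)$ with a label $b$ such that $n^{-\kappa^{q-1}-\eps}\le\pi_b=o(1)$, and a polynomial-time algorithm for finding $S_b$. With probability $1-o(1)$, its output contains at least a $\zeta(d\lambda)-o(1)$ fraction of $S_b$ and $o(|S_b|)$ other vertices.
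\item There is $c>0$ such that, in every model in $\cM_n(q,d,\lambda)$, we have $\Corr_{\le n^c}(g)\le n^{-c}$ for every mean-zero function $g$ of $\sigma_1$, or of $(\sigma_1,\sigma_2)$, that is supported on labels of measure at least $n^{-\kappa^{q-1}+\eps}$.
\end{enumerate}
\end{theorem}

Thus the critical size is $n^{1-\kappa^{q-1}}$. Part~2, with $g=\one\{\sigma_1=a\}/\pi_a-\one\{\sigma_1=b\}/\pi_b$, says that no two communities above this size can be told apart. For $\kappa=2/3$, the critical size is $n^{1/3}$ with two communities and exceeds $n^{0.91}$ with seven.

\subsection{Proof techniques}

Our algorithm is a cascade. The communities are arranged in a tree, their sizes increase away from the root, and each is weakly linked to its children. The root is small enough to be found by growing balls around single vertices. After that, a ball around one recovered community covers much of the next one while it still covers little of the graph. We clean up each ball with a small reserve of unused edges. This also makes the cleaned set behave like an independent sample, so that the rest of the graph can be reused at every step.

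For the lower bound, the pigeonhole principle gives a wide gap in the list of community sizes. We show that low-degree polynomials cannot carry information across such a gap. We use the dual certificate framework of Sohn and Wein~\cite{SW25}. The certificates in~\cite{SW25,CMSW} lose a power of the degree $D$ for each cycle. That is too costly here, because vertices of the small communities act like endpoints of cycles and can be far more numerous than $n/D$. We build a different certificate from an exact inclusion--exclusion identity, in the style of a polymer expansion. The identity exchanges a vertex carrying a neutral label for one carrying a true label. Each correction term can be bounded in two ways, and interpolating between them produces the exponent $1/\chi$.

\subsection{Discussion and future directions}

Several ingredients come from earlier work. The comparison of growth rates inside and outside a planted set is the log-density idea of Bhaskara, Charikar, Chlamt\'a\v{c}, Feige and Vijayaraghavan~\cite{BCCFV}, who also grow neighborhoods from sets of vertices. The case $q=2$ of Theorem~\ref{thm:fixed} is a constant-degree form of their threshold. It is known that a few revealed labels can enable recovery below the KS bound when there are many communities~\cite{KMS,ZMZ}. A small solved region that spreads is also the mechanism of spatial coupling~\cite{KRU,KMSSZ}. In our models no label is revealed, all expected degrees are equal, and every nontrivial eigenvalue is below the KS bound.

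On the hardness side, our gap theorem is a low-degree relative of the robust reconstruction theorem of Janson and Mossel~\cite{JM}. The two bounds that we interpolate correspond to the two variance terms found for the symmetric model in~\cite{CMSW,CGV1}. Fu, Jones, Sohn and Wein~\cite{FJSW} also expand a certificate over exploration histories, to reach degree $o(n)$ in the spiked Wigner model.

Our results have two limitations. Theorem~\ref{thm:alg} concerns models that we construct, and it does not say that every model with that many communities is easy. Theorem~\ref{thm:hard} is an unconditional statement about polynomials, but it is only evidence about general algorithms, since the low-degree heuristic has known exceptions~\cite{HM,Mao}.

\begin{question}
How many communities are needed to cross the KS bound when $d\lambda\le1$? By Theorem~\ref{thm:hard}, $O(\log\log n)$ do not suffice for low-degree polynomials.
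\end{question}

It would also be interesting to describe exactly which communities can be recovered in a given model, and to remove the lower bound on $W$.

\subsection{An intuition for the scale $\log\log n$}

The following heuristic is not used in the proofs. Suppose we know $\delta n$ vertices of a community of measure $\mu$. The ball of radius $\ell$ around them has about $\delta nd^\ell$ vertices, and about $\delta n(d\lambda)^\ell$ of these lie in the community. The community fills up before the graph does exactly when
\[ \frac{\log(\mu/\delta)}{\log(d\lambda)}<\frac{\log(1/\delta)}{\log d},\qquad\text{that is,}\qquad \mu<\delta^{\kappa}. \]
For $\delta=1/n$ and $\mu=n^{-\chi}$, this is the condition $d\lambda^{1/\chi}>1$ of~\cite{CMSW}. But a recovered community supplies known vertices in any community linked to it, so the step can be repeated. After $j$ steps we reach measure $n^{-\kappa^j}$, which is of constant order when $j=\log\log n/\log(1/\kappa)$.

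\subsection*{Organization}
Section~\ref{sec:alg} proves Theorem~\ref{thm:alg} and Theorem~\ref{thm:fixed}(1). Section~\ref{sec:hard} proves Theorem~\ref{thm:hard} and Theorem~\ref{thm:fixed}(2). The two sections are independent.

\section{Achievability of efficient recovery}\label{sec:alg}

In this section $d\lambda^2<1<d\lambda$ and $s=d\lambda=d^{1-\kappa}$. Fix $\chi_1,\chi_2$ with $\kappa<\chi_1<\chi_2<\sqrt{\chi_1}$, and then fix
\[ 0<\gamma<\min\{\chi_1-\kappa,\ \chi_2-\chi_1,\ \chi_1-\chi_2^2,\ 1-\chi_2\},\qquad \nu=\frac{(1-\chi_2)\gamma}{3},\qquad K=\lceil5/\gamma\rceil. \]
The symbol $\lesssim$ hides constants that depend only on these numbers, $d$ and $\lambda$. All estimates are uniform over labels. We write $X_a=\log(1/\pi_a)$, and $\Pi$ for the matrix with entries $\Pi_{ab}=\pi_b$.

\subsection{The model and the algorithm}

\begin{definition}
A \emph{cascade} is a sequence of block models with label set $\cT\cup\{0\}$, where $\cT$ is a rooted tree with at most $\log n$ nodes, such that the following hold.
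\begin{itemize}
\item The root has measure $n^{-\chi_1}$. Also $\pi_0\ge n^{-\chi_2^2}$ and $\max_{a\in\cT}\pi_a\to0$.
\item Each node $a$ has at most one child of measure $\pi_a^{\chi_1}$, at most one child of measure $\pi_a^{\chi_2}$, and no other children.
\item $P=(1-\lambda)\Pi+\lambda M$, where $M$ is the following stochastic matrix. If $b$ is a child of $a$, then $M_{ab}=1/X_a$ and $M_{ba}=\pi_a/(\pi_bX_a)$. All other off-diagonal entries are zero.
\end{itemize}
\end{definition}

The matrix $M$ is reversible with respect to $\pi$, and $M_{aa}=1-o(1)$. Since $M_{00}=1$, we have $\lambda(P)=\lambda$. Moreover $1-\lambda\le W\le n^{\chi_1}$, and $P^j\le\Pi+\lambda^jM^j$ entrywise. If $b$ is a child of $a$, then $\pi_a\le\pi_b^{1/\chi_2}$, and our choice of constants gives
\begin{equation}\label{eq:scales}
M_{ba}\le\pi_a^\gamma\le\pi_b^\gamma,\qquad \pi_a=o(\pi_b^{1+\gamma}),\qquad \pi_a^{\gamma-2\nu}=o(\pi_b^\gamma).
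\end{equation}

For a node $b$ with parent $a$, set $\ell_b=\lceil\log_s(\pi_b\pi_a^{-1-\nu})\rceil$. For the root we use the same formula with $\pi_a:=1/n$. As $\pi_b\le\pi_a^{\chi_1}$ and $d=s^{1/(1-\kappa)}$,
\begin{equation}\label{eq:radius}
\ell_b\lesssim\log(1/\pi_a),\qquad s^{\ell_b}\lesssim\pi_b\pi_a^{-1-\nu},\qquad d^{\ell_b}\pi_a\lesssim\pi_a^{(\chi_1-\kappa-\nu)/(1-\kappa)}\le\pi_a^{\gamma-\nu}.
\end{equation}

\begin{algo}\label{alg}\leavevmode
\begin{enumerate}
\item The colors are the integers $\lfloor X_b\rfloor$, $b\in\cT$. Independently give each edge at most one color, choosing color $j$ with probability $j^{-2}$. Orient the colored edges at random. Let $G_0$ be the graph of uncolored edges, and let $B(A,\ell)$ be the set of vertices within distance $\ell$ of $A$ in $G_0$.
\item For the root $b$, let $A_b$ be the set of vertices that have, for some vertex $u$, at least $K$ outgoing edges of color $\lfloor X_b\rfloor$ into $B(\{u\},\ell_b)$.
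\item For each other node $b$, with parent $a$, let $A_b$ be the set of vertices that have at least $K$ outgoing edges of color $\lfloor X_b\rfloor$ into $B(A_a,\ell_b)$.
\item For each leaf $b$, output the set $\widehat S_b$ of vertices $v$ such that at least two $G_0$-neighbors of $v$ are within distance $\lceil\sqrt{X_b}\rceil$ of $A_b$ in $G_0-v$.
\end{enumerate}
\end{algo}

The algorithm runs in polynomial time. Since $\min_{b\in\cT}X_b\to\infty$, an edge is colored with probability $o(1)$, and the nodes on any path from the root use distinct colors.

\begin{proposition}\label{prop:cascade}
In a cascade, uniformly over the leaves $b$ of $\cT$,
\[ \E\big(\zeta(s)n\pi_b-|\widehat S_b\cap S_b|\big)_+ +\E|\widehat S_b\setminus S_b|=o(n\pi_b). \]
\end{proposition}

\subsection{Growth of balls}

Call the labels \emph{typical} if $|S_c|=(1\pm1/\log n)n\pi_c$ for all $c$. Since $n\pi_c\ge n^{1-\chi_1}$, this fails with probability $o(n^{-3})$. In the next two lemmas we condition on typical labels.

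\begin{lemma}\label{lem:upper}
Fix a set $A$, a label $c$ and $\ell\lesssim\log n$, and let $N=\sum_{j=0}^\ell M^j$. With probability at least $1-n^{-3}$,
\[ |B(A,\ell)\cap S_c|\lesssim\sum_{c'}\big(|A\cap S_{c'}|+\log^2n\big)\big(d^\ell\pi_c+s^\ell N_{c'c}\big). \]
\end{lemma}

\begin{proof}
Let $\eta=1/\log n$, $d_+=(1+\eta)^2d$ and $m=\sum_{j\le\ell}d_+^jP^j$. Breadth-first search from $A$ is dominated by independent branching processes, one for each vertex of $A$, in which an individual of type $a$ has $\mathrm{Bin}(|S_{c'}|,dW_{ac'}/n)$ children of type $c'$. Let $Z_j$ count the individuals of type $c$ in generations $0,\dots,j$. Put $t=\eta/\max_am_{ac}$ and $\psi_j(a)=\log\E_ae^{tZ_j}$. Then $\psi_0=t\one_c$ and
\[ \psi_{j+1}\le t\one_c+(1+\eta)dP(e^{\psi_j}-1). \]
Since $e^u-1\le(1+\eta)u$ on $[0,\eta]$, induction gives $\psi_j\le t\sum_{i\le j}d_+^iP^i\one_c\le\eta$ for $j\le\ell$. By Markov's inequality, with probability at least $1-n^{-3}$ the total count is at most $\sum_{v\in A}m_{\sigma_vc}+3\log^2n\cdot\max_am_{ac}$. Finally $(1+\eta)^{2\ell}\lesssim1$, so $m_{ac}\lesssim d^\ell\pi_c+s^\ell N_{ac}$.
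\end{proof}

\begin{lemma}\label{lem:lower}
Let $s_1=s^{1-\nu/4}$. There is $\theta>0$ with the following property. Fix $A\subseteq S_b$ with $|A|\ge\log^2n$. With probability at least $1-n^{-3}$, for all $\ell$, the ball of radius $\ell$ around $A$ in $G_0[S_b]$ has at least $\min\{s_1^\ell|A|,\theta n\pi_b\}$ vertices.
\end{lemma}

\begin{proof}
The graph $G_0[S_b]$ is an Erd\H{o}s--R\'enyi graph with mean degree $s-o(1)$. Suppose breadth-first search has reached at most $\theta n\pi_b$ vertices and its last generation has size $k\ge\log^2n$. The size of the next generation is then binomial with mean at least $(1-O(\theta)-o(1))sk$. For small $\theta$, it is at least $s_1k$ except with probability $e^{-\Omega(\log^2n)}$. Take a union bound over the generations.
\end{proof}

\subsection{One step of the cascade}

The set $A_b$ depends on $G_0$. The next lemma places it between two sets that do not.

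\begin{lemma}\label{lem:step}
For each $b\in\cT$ there are deterministic numbers $r_c\in[0,1]$ with
\[ r_b=1,\qquad \sum_{c\ne b}\pi_cr_c\le\pi_b^{1+\gamma}, \]
such that the following holds. On an extension of the probability space there are i.i.d.\ uniform variables $\omega_v\in[0,1]$, independent of $(\sigma,G_0)$, for which
\[ A_b^-:=\{v\in S_b:\omega_v\le X_b^{-5K}\}\ \subseteq\ A_b\ \subseteq\ A_b^+:=\{v:\omega_v\le r_{\sigma_v}\} \]
with probability at least $1-(\mathrm{depth}(b)+1)/n$.
\end{lemma}

\begin{proof}
We use induction on the depth. Let $a$ be the parent of $b$, with $\pi_a=1/n$ if $b$ is the root, and write $\ell=\ell_b$. Let $\mathcal B$ be the family of balls used to define $A_b$. It has $n$ members for the root and one member otherwise. Apart from the failure of the inclusions for $a$, the exceptional events below have total probability $o(1/n)$.

\emph{Step 1: some $B\in\mathcal B$ has $|B\cap S_b|\gtrsim n\pi_b/X_b^2$.} Our choice of $s_1$ gives $s_1^{\ell-1}\ge\pi_b\pi_a^{-1-\nu/2}$. If $b$ is the root, apply Lemma~\ref{lem:lower} to $\lceil\log^2n\rceil$ vertices of $S_b$. Their balls together cover at least $\theta n\pi_b$ vertices of $S_b$. Since $\log n\le2X_b$, one of the balls is large enough.

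Otherwise, condition on $\sigma$ and $A_a^-$, which does not change the law of $G_0$ given $\sigma$. We have $|A_a^-|\gtrsim n\pi_aX_a^{-5K}$. Each pair between $S_a$ and $S_b$ is an edge of $G_0$ with probability $\gtrsim1/(X_an\pi_b)$. By Chernoff's bound, $A_a^-$ has $\gtrsim n\pi_aX_a^{-5K-1}$ neighbors in $S_b$. These are independent of $G_0[S_b]$, and Lemma~\ref{lem:lower} gives $|B(A_a^-,\ell)\cap S_b|\ge\theta n\pi_b$.

\emph{Step 2: there are deterministic $y_c\ge0$ such that, for all $B\in\mathcal B$ and $c\ne b$,}
\begin{equation}\label{eq:ball}
|B\cap S_c|\le n\big(\pi_a^{\gamma-2\nu}\pi_c+y_c\big),\qquad\text{where}\quad \sum_{c\ne b}y_c\le\pi_b\pi_a^{\gamma-2\nu}.
\end{equation}
If $b$ is the root, then $\pi_c\ge n^{-\chi_2^2}\ge n^\gamma\pi_b$ for all $c\ne b$. Lemma~\ref{lem:upper}, \eqref{eq:radius} and a union bound over $u$ and $c$ give \eqref{eq:ball} with $y_c=0$.

Otherwise, let $r'$ be the numbers provided for $a$. By Chernoff's bound, $|A_a^+\cap S_c|\le2n\pi_cr'_c+\log^2n$ for all $c$. Define $\mu_c=\pi_cr'_c\one\{c\ne a\}+n^{-1}\log^2n$. Since $\pi_a\ge n^{-\chi_1}$ and $\chi_1(1+\gamma)<1$, we have $\sum_c\mu_c\le2\pi_a^{1+\gamma}$. Applying Lemma~\ref{lem:upper} to $A_a^+$ and using \eqref{eq:radius}, we get
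\[ \frac{|B\cap S_c|}{n}\lesssim\pi_a^{\gamma-\nu}\pi_c+\pi_b\pi_a^{-\nu}N_{ac}+\pi_b\pi_a^{-1-\nu}(\mu N)_c. \]
The third term sums over $c$ to $O(\ell\pi_b\pi_a^{\gamma-\nu})$. For the second term we consider three cases. They cover all $c\neq b$, because the exponents $1,\chi_2,\chi_1,\chi_2^2$ differ from each other by more than $\gamma$.
\begin{itemize}
\item \emph{The label $c$ is outside the subtree of $a$.} By \eqref{eq:scales}, a step of $M$ leaves this subtree with probability at most $\pi_a^\gamma$. So the second term sums over these $c$ to at most $\ell^2\pi_b\pi_a^{\gamma-\nu}$.
\item \emph{It is in the subtree and $\pi_c\ge\pi_b\pi_a^{-\gamma}$.} Then the second term is $O(\ell\pi_a^{\gamma-\nu}\pi_c)$.
\item \emph{It is in the subtree and $\pi_c\le\pi_b\pi_a^{\gamma}$.} There are at most two such labels, and we use $|B\cap S_c|\le2n\pi_c$.
\end{itemize}
Since $\ell^2=o(\pi_a^{-\nu})$, this proves \eqref{eq:ball}.

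\emph{Step 3: the unused edges.} Let $j=\lfloor X_b\rfloor$. We may generate the orientations of the edges of color $j$ by orienting all pairs of vertices independently at random. Let $\cF$ be generated by this orientation, the labels, $G_0$, and the oriented edges whose colors belong to the proper ancestors of $b$. Then $\mathcal B$ is $\cF$-measurable. Call a pair \emph{free} if it carries none of the edges revealed in $\cF$. Given $\cF$, the free pairs $vw$ carry edges of color $j$ independently, with probabilities between $j^{-2}dW_{\sigma_v\sigma_w}/n$ and twice this value. Different vertices have disjoint sets of outgoing pairs. Hence the events $\{v\in A_b\}$ are conditionally independent, say with probabilities $\rho_v$. We can therefore write $A_b=\{v:\omega_v\le\rho_v\}$ with i.i.d.\ uniform $\omega_v$ independent of $\cF$. It remains to bound $\rho_v$.

Let $B$ be the ball from Step~1. All degrees are at most $\log^2n$, and the orientation is independent of $B$. So every $v\in S_b$ has $\gtrsim n\pi_b/X_b^2$ free outgoing pairs into $B\cap S_b$. Each carries an edge of color $j$ with probability $\gtrsim1/(n\pi_bX_b^2)$. Thus $\rho_v\gtrsim X_b^{-4K}$, and so $\rho_v\ge X_b^{-5K}$ for large $n$.

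Now let $\sigma_v=c\notin\{a,b\}$. By \eqref{eq:scales}, $P_{cb}\le\pi_b+M_{cb}\le2\pi_b^\gamma$. Put $z_c=\sum_{c'\ne b}W_{cc'}y_{c'}$. Since $2d/j^2\le1$, the conditional mean number of outgoing edges of color $j$ from $v$ into any given $B\in\mathcal B$ is at most
\[ \frac1n\sum_{c'}W_{cc'}|B\cap S_{c'}|\le\pi_a^{\gamma-2\nu}+z_c+2P_{cb}\le5\pi_b^\gamma+z_c. \]
A sum of independent indicators with mean $m$ is at least $K$ with probability at most $m^K$. If $b$ is the root, then $z_c=0$ and $n\le\pi_b^{-2}$, so we may take $r_c=n(5\pi_b^\gamma)^K\lesssim\pi_b^3$ for $c\ne b$. Otherwise take $r_a=1$ and, for $c\notin\{a,b\}$,
\[ r_c=\min\{1,(5\pi_b^\gamma+z_c)^K\}\le(10\pi_b^\gamma)^K+2z_c. \]
As $\sum_c\pi_cz_c=\sum_{c'\ne b}y_{c'}$, we obtain $\sum_{c\ne b}\pi_cr_c\lesssim\pi_a+\pi_b^5+\pi_b\pi_a^{\gamma-2\nu}$. This is $o(\pi_b^{1+\gamma})$ by \eqref{eq:scales}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cascade}]
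Let $b$ be a leaf and $\ell=\lceil\sqrt{X_b}\rceil$. The exceptional event of Lemma~\ref{lem:step} contributes $O(\log n)=o(n\pi_b)$ to the expectations. Step~4 of the algorithm is monotone in $A_b$, so we may use $A_b^-$ for the first term and $A_b^+$ for the second.

Fix $s'\in(1,s)$ and thin $G_0[S_b]$ to mean degree $s'$. Since $\ell=o(\log|S_b|)$, the balls of radius $\ell+1$ around two given vertices can be coupled, with probability $1-o(1)$, to two independent Galton--Watson trees with offspring law $\mathrm{Poi}(s')$. With probability $\zeta(s')$, the root of such a tree has at least two children with infinite subtrees. With probability $1-o(1)$, an infinite subtree has $e^{\Omega(\ell)}\gg X_b^{5K}$ vertices within depth $\ell$, and then it meets $A_b^-$ within that depth with probability $1-o(1)$. By Chebyshev's inequality, $|\widehat S_b\cap S_b|\ge(\zeta(s')-o(1))n\pi_b$ with probability $1-o(1)$. Letting $s'\to s$ bounds the first term.

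For the second term, the expected number of vertices on cycles of length at most $2\ell+2$ is at most $\sum_{j\le2\ell+2}d^j\,\mathrm{tr}P^j=n^{o(1)}$. Any other vertex of $\widehat S_b$ has two otherwise disjoint paths of length at most $\ell+1$ to $A_b^+$. The expected number of such vertices outside $S_b$ is at most
\begin{equation}\label{eq:false}
n\sum_{c\ne b}\pi_c\Big(\sum_{j=1}^{\ell+1}d^j(P^jr)_c\Big)^2.
\end{equation}
We have $(P^jr)_c\le2\pi_b+(M^jr)_c$ and $(M^jr)_c\le1$. As $b$ is a leaf, \eqref{eq:scales} gives $1-(M^j)_{bb}\le j\pi_b^\gamma$. Hence
\[ \sum_{c\ne b}\pi_c(M^jr)_c=\sum_c\pi_cr_c-\pi_b(M^jr)_b\le(j+1)\pi_b^{1+\gamma}. \]
So \eqref{eq:false} is at most $nd^{O(\ell)}\pi_b^{1+\gamma}=o(n\pi_b)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:alg} and Theorem~\ref{thm:fixed}(1)}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(1)]
Choose $\chi_1\in(\kappa,1)$ with $\chi_1^{q-1}\le\kappa^{q-1}+\eps$. Let $\cT$ be a path with measures $n^{-\chi_1^j}$, $1\le j\le q-1$, and give the remaining measure to the label $0$. Apply Proposition~\ref{prop:cascade} and Markov's inequality.
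\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Choose $\chi_1\in(\kappa,\chi)$ and put $\delta=(\log\log n)^{-1/2}$. Start from a root of measure $n^{-\chi_1}$, and give both possible children to every node of measure less than $\delta$. The leaves of the resulting tree have measure in $[\delta,\delta^{\chi_1}]$. The proper ancestors of a leaf $b$ have total measure $o(\pi_b)$. Order the leaves lexicographically, with the larger child first. Build $\cT$ by adding leaves in this order, together with their ancestors, for as long as the total measure stays at most $1-\delta$. Give the remaining measure to the label $0$.

The path to the first leaf has $(1+o(1))\log\log n/\log(1/\chi_1)$ nodes. Let $a^*$ be the node on this path at distance $h=\lceil\log_2(1/\delta)\rceil$ from that leaf. Always taking the larger child is the fastest way to reach a leaf. So $a^*$ has at least $2^h\ge1/\delta$ leaves below it, and each is at distance $O(h)$ from $a^*$. The construction therefore stops within the subtree of $a^*$, after at most $1/\delta$ leaves. It uses $O(h/\delta)=o(\log\log n)$ nodes outside the first path. Hence we obtain a cascade with at most $q_\chi$ labels. Its leaves have total measure $1-o(1)$, and $\delta\le\pi_0=o(1)$.

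Run Algorithm~\ref{alg} and give the label $b$ to the vertices of $\widehat S_b$, resolving conflicts arbitrarily. At least $\sum_b|\widehat S_b\cap S_b|-\sum_b|\widehat S_b\setminus S_b|$ vertices are labeled correctly. Sum Proposition~\ref{prop:cascade} over the leaves and apply Markov's inequality.
\end{proof}

\section{Low-degree hardness}\label{sec:hard}

Both hardness results follow from the next theorem, which says that a gap in the community sizes is a barrier.

\begin{theorem}\label{thm:gap}
Let $p\in[1,2]$ and suppose $d\lambda^p<1$. There is $C=C(d,\lambda,p)$ such that the following holds. Consider a block model with $q$ labels, $\lambda(P)\le\lambda$ and $W\ge w_0>0$. Partition the labels into sets $L$ and $R$, where $\pi_a\ge\pi_*$ for all $a\in L$. Let $U_0$ be $\{1\}$ or $\{1,2\}$, and let $g$ be a mean-zero function of $\sigma_{U_0}$ that vanishes outside $L^{U_0}$. Then for all $D\ge1$,
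\[ \Corr_{\le D}(g)^2\le\Big(\frac{2^q}{w_0}\Big)^{C}\Big(\frac{\pi(R)+D/n}{\pi_*^{\,p}}\Big)^{1/3}. \]
\end{theorem}

For a fixed model with $W>0$ below the KS bound, we may take $R=\emptyset$ and $p=2$. The theorem then rules out every degree $D=o(n)$, where~\cite{SW25} treats $D\le n^c$ for a small constant $c$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $1<p<p'<\min\{2,1/\chi\}$ with $d\lambda^p<1$. Then choose $\delta>0$ with $(1-2\delta)/\log p'>1/\log(1/\chi)$. For large $n$, the range $[(\log n)^\delta,(\log n)^{1-\delta}]$ contains more than $q_\chi$ disjoint intervals of the form $[X,p'X)$. One of them contains none of the numbers $\log(1/\pi_a)$. For this interval, set
\begin{equation}\label{eq:split}
R=\{a:\pi_a\le e^{-p'X}\},\qquad \pi_*=e^{-X}.
\end{equation}
Then $\pi(R)\le qe^{-p'X}$ and $2^q/w_0\le(\log n)^{O(1)}$. For $D\le n^{1-\eps}$, the bound in Theorem~\ref{thm:gap} is therefore $\exp(-\Omega((\log n)^\delta))$.

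Let $\mathcal E=\{\sigma_1,\sigma_2\in L\}$ and $\bar g=g-\E[g\mid\mathcal E]$. Theorem~\ref{thm:gap} applies to $\bar g\one_{\mathcal E}$. The remainder $\bar g\one_{\mathcal E^c}$ has second moment at most $8\pi(R)$. This gives the claim with $c=\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(2)]
Choose $1/\kappa<p<p'<2$ with $(p')^{-(q-1)}>\kappa^{q-1}-\eps$. Consider the $q-1$ intervals $[X,p'X)$ with $X=(p')^{-j}\log n$, $1\le j\le q-1$. Since $g$ is nonzero and has mean zero, at least two labels have measure at least $n^{-\kappa^{q-1}+\eps}$. For these labels, $\log(1/\pi_a)$ lies below all of the intervals. So one interval contains none of the numbers $\log(1/\pi_a)$. Define $R$ and $\pi_*$ by \eqref{eq:split}. As $1/n\le e^{-p'X}$, Theorem~\ref{thm:gap} gives
\[ \Corr_{\le D}(g)^2\le(\log n)^{O(1)}\big((q+D)e^{-(p'-p)X}\big)^{1/3}. \]
The claim follows because $X\ge2^{-q}\log n$.
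\end{proof}

The rest of this section proves Theorem~\ref{thm:gap}. Implied constants depend only on $d,\lambda,p$. We call the labels in $R$, and the vertices that carry them, \emph{rare}. Fix $\eta\in(0,1)$ such that
\[ x:=d(\lambda+\eta)^p(1+\eta)^4<1. \]
Put $\rho=d/n$, $H=2^q/w_0\ge2$, and
\[ z=H^{C_0}\pi_*^{-p},\qquad y=\Big(z\Big(\pi(R)+\frac{D+2}{n}\Big)\Big)^{1/3}, \]
where the constant $C_0$ is chosen in Lemma~\ref{lem:sum}. We will prove $\Corr_{\le D}(g)^2=O(y)$. Since the correlation is at most $1$, we may assume that $y$ is less than a small constant. In particular, $\pi(R)/\pi_*\le\eta/2$ and $\rho D/\pi_*\le1/2$. We will often use that $W_{ab}\le1/\pi_*$ whenever $a\in L$ or $b\in L$.

\subsection{Choosing the basis}

We identify graphs with sets of pairs. For $e=uv$ write $W_e=W_{\sigma_u\sigma_v}$, and let $W^\beta=\prod_{e\in\beta}W_e$. Expand a polynomial of degree at most $D$ as $f=\sum_{|\alpha|\le D}\hat f_\alpha\prod_{e\in\alpha}(Y_e/\rho-1)$, and define
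\[ F_\beta(\sigma)=\sum_{\alpha\supseteq\beta}\hat f_\alpha\prod_{e\in\alpha\setminus\beta}(W_e-1). \]
Then $f=\sum_\beta F_\beta\prod_{e\in\beta}(Y_e/\rho-W_e)$, and the products are orthogonal given $\sigma$. Therefore $F_\emptyset=\E[f\mid\sigma]$ and
\begin{equation}\label{eq:parseval}
\E[f^2]=\sum_\beta\rho^{-|\beta|}\,\E\Big[F_\beta^2\,W^\beta\prod_{e\in\beta}(1-\rho W_e)\Big].
\end{equation}

We add a formal \emph{neutral} label $*$, with $W_{*a}=W_{a*}=W_{**}=1$. Let $U\subseteq[n]$, let $\beta$ be a graph on $U$, and let $\tau$ be a labeling of $U$ that may use $*$. Define $\Lambda(\beta,\tau)$ as the expectation of $F_\beta$ when the labels on $U$ are $\tau$ and the other labels are i.i.d.\ with law $\pi$.

\begin{definition}
Given $U$, $\beta$ and $v\in U$, a \emph{cluster at $v$} is a graph $T$, edge-disjoint from $\beta$, together with a partition $V(T)\setminus U=I\sqcup J$. We require that every edge of $T$ meet $I\cup\{v\}$, and that $T$ induce a connected graph on $I\cup\{v\}$. The empty graph is allowed. Let $b(T)$ be the number of components of $T[I]$ plus the number of edges of $T$ that do not meet $I$. Given labels on $U\cup J$, set
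\[ \Phi_T=\sum_{\tau_I\in L^I}\pi(\tau_I)\prod_{e\in T}(W_e-1),\qquad Z_T=\sum_{\tau_I\in L^I}\pi(\tau_I)\,W^T, \]
where $\pi(\tau_I)=\prod_{u\in I}\pi_{\tau_u}$.
\end{definition}

\begin{lemma}\label{lem:identity}
Let $\tau^v$ be obtained from $\tau$ by making $v$ neutral. Then
\[ \Lambda(\beta,\tau^v)=\sum_{(T,I,J)}(-1)^{b(T)}\sum_{\tau_J\in R^J}\pi(\tau_J)\,\Phi_T(\tau,\tau_J)\,\Lambda\big(\beta\cup T,(\tau,\tau_J,*_I)\big), \]
where the outer sum is over clusters at $v$, and $*_I$ is the neutral labeling of $I$.
\end{lemma}

\begin{proof}
We compare the coefficients of $\hat f_\alpha$. We may assume $\alpha\supseteq\beta$, and we put $\alpha'=\alpha\setminus\beta$. An edge at a neutral vertex has $W_e-1=0$. So a cluster contributes only if $T\subseteq\alpha'$ and $T$ contains every edge of $\alpha'$ that meets $I$. In that case it contributes
\[ (-1)^{b(T)}\,\E\Big[\one\{\sigma_I\in L^I,\ \sigma_J\in R^J\}\prod_{e\in\alpha'}(W_e-1)\Big], \]
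where the labels on $U$ are $\tau$.

Fix the labels outside $U$, and let $V'$ be the set of non-rare vertices outside $U$. Define \emph{branches} of two kinds. The first kind is an edge of $\alpha'$ from $v$ to a vertex outside $V'$. The second kind is a component of $\alpha'[V']$ adjacent to $v$, together with all edges of $\alpha'$ that meet it. The contributing clusters whose indicator equals one are exactly the unions of branches, and $b(T)$ is the number of branches used. So the signs sum to zero unless there is no branch, which means that no edge of $\alpha'$ meets $v$. The coefficient on the right is therefore $\one\{v\notin V(\alpha')\}\,\E\prod_{e\in\alpha'}(W_e-1)$. This is also the coefficient on the left.
\end{proof}

\subsection{Construction of the certificate}

A \emph{term} consists of a set $U$, a graph $\beta$ on $U$, a set $\cA\subseteq U$ of \emph{active} vertices, and a function $h$ of $\sigma_U$. Let $\sigma_U^{\cA}$ be the labeling $\sigma_U$ with the active vertices made neutral. We define the \emph{value} and the \emph{cost} of the term by
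\[ \mathrm{value}=\E\big[W^\beta h\,\Lambda(\beta,\sigma_U^{\cA})\big],\qquad \mathrm{cost}=\rho^{|\beta|}\,\E\big[W^\beta h^2\big]. \]
Here $W^\beta$ and $h$ are evaluated at the true labels.

Suppose $\cA\ne\emptyset$, and let $v$ be the smallest active vertex. The term has one \emph{child} for each cluster $(T,I,J)$ at $v$ that avoids $\cA\setminus\{v\}$ and has $|\beta\cup T|\le D$. This child is given by
\[ U'=U\cup I\cup J,\qquad \beta'=\beta\cup T,\qquad \cA'=(\cA\setminus\{v\})\cup I, \]
\[ h'=(-1)^{b(T)}\,h\,\one\{\sigma_I\in L^I,\ \sigma_J\in R^J\}\,\frac{\Phi_T}{Z_T}. \]
In the value of the child, averaging $W^T\one\{\sigma_I\in L^I\}$ over $\sigma_I$ cancels the denominator $Z_T$. Apply Lemma~\ref{lem:identity} with $\tau=\sigma_U^{\cA\setminus\{v\}}$. The clusters we omitted contribute zero, because they meet a neutral vertex or have $F_{\beta\cup T}=0$. So the value of a term is the sum of the values of its children.

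We start from the term with $U=\cA=U_0$, $\beta=\emptyset$ and $h=g$. Its value is zero because $\E g=0$. We replace terms by their children until no term has an active vertex, and we call the resulting terms \emph{final}. The process ends because a vertex never becomes active twice. Every term has $U=U_0\cup V(\beta)$ and $|U|\le|\beta|+2$. On the support of $h$, the active vertices are not rare, and every edge of $\beta$ has an endpoint that is not rare. Averaging over $\sigma_I$ and $\sigma_J$ gives
\begin{equation}\label{eq:cost}
\mathrm{cost}(\text{child})\le\mathrm{cost}(\text{parent})\cdot\rho^{|T|}\,\pi(R)^{|J|}\max\frac{\Phi_T^2}{Z_T},
\end{equation}
where the maximum is over non-neutral labelings of $U\cup J$ in which $v$ is not rare.

Exactly one final term has $\beta=\emptyset$, and its value is $\E[gf]$. Let $h_\beta$ be the sum of $h$ over the final terms with graph $\beta$. Then $\E[gf]=-\sum_{\beta\ne\emptyset}\E[W^\beta h_\beta F_\beta]$. On the support of $h_\beta$ we have $\prod_{e\in\beta}(1-\rho W_e)\ge1-\rho D/\pi_*\ge1/2$. By \eqref{eq:parseval} and the Cauchy--Schwarz inequality,
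\begin{equation}\label{eq:dual}
\E[gf]^2\le2\,\E[f^2]\sum_{\beta\ne\emptyset}\rho^{|\beta|}\,\E[W^\beta h_\beta^2].
\end{equation}

To account for different final terms with the same graph, we mark some half-edges. When a cluster $T$ is added at $v$, mark its half-edges at $v$ red and its half-edges at $U\setminus\{v\}$ blue. Its half-edges at new vertices stay unmarked. Define the \emph{potential} of a term as
\[ \Psi=\mathrm{cost}\cdot(1+\eta)^{2|\beta|+|\cA|}\,(2/\eta)^{\#\mathrm{marks}}. \]

\begin{lemma}\label{lem:marks}
The sum in \eqref{eq:dual} is at most the total potential of the final terms with $\beta\ne\emptyset$.
\end{lemma}

\begin{proof}
Fix $\beta$ and $\sigma$. A final term with graph $\beta$ and $h(\sigma)\ne0$ is determined by its marks, because we can replay its construction. To recover the cluster added at $v$, start from the edges that are red at $v$. At each new non-rare vertex reached, add all edges that are unmarked at that vertex, and continue. It follows that the sum of $(\eta/2)^{\#\mathrm{marks}}$ over these terms is at most $(1+\eta)^{2|\beta|}$. The Cauchy--Schwarz inequality now gives $h_\beta^2\le(1+\eta)^{2|\beta|}\sum(2/\eta)^{\#\mathrm{marks}}h^2$.
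\end{proof}

\subsection{The weight of a cluster}

Let $P_L$ be the restriction of $P$ to $L\times L$, let $\Pi_L$ be the $L\times L$ matrix with entries $(\Pi_L)_{ab}=\pi_b$, and put $Q=P_L-\Pi_L$. We write $\|\cdot\|$ for the largest absolute row sum. For $a\in L$ we have $\sum_{b\in R}P_{ab}\le\pi(R)/\pi_*$. Hence
\begin{equation}\label{eq:rows}
(P_L\one)_a\ge(1+\eta)^{-1},\qquad |(Q\one)_a|\le\pi(R)/\pi_*.
\end{equation}
It is essential that the next lemma loses no power of $\pi_*$. Bounds on matrix powers that depend only on the spectrum and the dimension are studied in~\cite{SRW}. We give a short direct proof of the one we need.

\begin{lemma}\label{lem:powers}
For $j\ge0$ we have $\|Q^j\|\le H^{O(1)}(\lambda+\eta)^j$. For $j\ge1$ and $a,b\in L$ we have $|(Q^j)_{ab}|\le H^{O(1)}(1+\eta)^j(P_L^j)_{ab}$.
\end{lemma}

\begin{proof}
The matrix $Q$ is a compression of the self-adjoint operator $(P_{ab}-\pi_b)_{a,b}$ on $L^2(\pi)$. So it is diagonalizable, and its distinct eigenvalues $\mu_1,\dots,\mu_r$ lie in $[-\lambda,\lambda]$. Newton interpolation of $t\mapsto t^j$ at these points gives
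\[ Q^j=\sum_{i<r}c_i\,(Q-\mu_1)\cdots(Q-\mu_i),\qquad |c_i|\le\binom ji\lambda^{j-i}. \]
Since $\|Q\|\le2$, we get $\|Q^j\|\le\sum_{i<q}\binom ji\lambda^{j-i}3^i\le(3/\eta)^q(\lambda+\eta)^j$.

Next, $P_L^j-Q^j=\sum_{i<j}Q^i\,\Pi_LP_L^{j-1-i}$. By stationarity, the entries in column $b$ of $\Pi_LP_L^{j-1-i}$ lie in $[0,\pi_b]$. As $\lambda+\eta<1$, the first claim gives $|(Q^j)_{ab}|\le(P_L^j)_{ab}+H^{O(1)}\pi_b$. Finally, \eqref{eq:rows} gives $(P_L^j)_{ab}\ge(1+\eta)^{-j}w_0\pi_b$.
\end{proof}

Let $(T,I,J)$ be a nonempty cluster at $v$. Choose a spanning tree $T_0\subseteq T$ of $I\cup\{v\}$, rooted at $v$. Extend it to a tree $T_1\subseteq T$ by attaching each vertex of $J$ as a leaf. Let $l$ be the number of vertices of $I$ that have degree one in $T$, and put
\[ \Delta=|T\setminus T_1|,\qquad k=l+|J|+\Delta. \]
Each non-root leaf of $T_1$ is counted by $l$, lies in $J$, or meets an edge of $T\setminus T_1$. Writing $\mathrm{lf}(T_1)$ for the number of these leaves, we get
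\begin{equation}\label{eq:leaves}
\mathrm{lf}(T_1)\le l+|J|+2\Delta.
\end{equation}
In particular $k\ge1$.

\begin{lemma}\label{lem:cluster}
For every non-neutral labeling of $U\cup J$ in which $v$ is not rare,
\[ \frac{\Phi_T^2}{Z_T}\le H^{O(k)}\big((1+\eta)(\lambda+\eta)^p\big)^{|T|}\,\pi_*^{-pk}\,\pi(R)^l. \]
\end{lemma}

\begin{proof}
Call a vertex of $I$ \emph{special} if it has degree one in $T$, meets an edge of $T\setminus T_0$, or has at least two children in $T_0$. The first two kinds number at most $2k$ and include all non-root leaves of $T_0$. So there are at most $4k$ special vertices. Together with $v$, they cut $T_0$ into at most $4k$ paths, which we call \emph{segments}.

Sum over the labels of the vertices of $I$ that are not special. A segment of length $j$, with label $a$ at the end nearer the root and $b$ at the other end, contributes $(Q^j)_{ab}$ to $\Phi_T$ and $(P_L^j)_{ab}$ to $Z_T$. These factors include the weight $\pi_b$. Each of the $|J|+\Delta$ edges of $T\setminus T_0$ contributes $W_e-1$ to $\Phi_T$ and $W_e$ to $Z_T$. We claim that
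\begin{align}
|\Phi_T|&\le H^{O(k)}(\lambda+\eta)^{|T|}\,\pi_*^{-k}\,\pi(R)^l,\label{eq:b1}\\
|\Phi_T|&\le H^{O(k)}(1+\eta)^{|T|}\,Z_T,\label{eq:b2}\\
Z_T&\ge w_0^k\,(1+\eta)^{-|T|}.\label{eq:b3}
\end{align}

For \eqref{eq:b1}, first sum over the labels of the $l$ vertices of degree one. By \eqref{eq:rows}, a segment of length $j$ that ends at such a vertex gives a factor of absolute value at most $\|Q^{j-1}\|\,\pi(R)/\pi_*$. Then use $|W_e-1|\le1/\pi_*$ on $T\setminus T_0$. Finally, sum absolute values from the leaves toward $v$, using the first bound of Lemma~\ref{lem:powers} and $|T_0|-l=|T|-k$.

For \eqref{eq:b2}, compare the two sums term by term, using the second bound of Lemma~\ref{lem:powers} and $|W_e-1|\le W_e/w_0$. For \eqref{eq:b3}, use $W_e\ge w_0$ on $T\setminus T_0$ and \eqref{eq:rows} on $T_0$.

The lemma follows from these three bounds and the identity
\[ \frac{\Phi_T^2}{Z_T}=|\Phi_T|^p\Big(\frac{|\Phi_T|}{Z_T}\Big)^{2-p}\Big(\frac1{Z_T}\Big)^{p-1}.\qedhere \]
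\end{proof}

\begin{lemma}\label{lem:sum}
For a suitable constant $C_0$, the children with $T\ne\emptyset$ of a term with potential $\Psi$ have total potential $O(y)\Psi$.
\end{lemma}

\begin{proof}
A cluster creates at most $\deg_{T_1}(v)+2\Delta\le\mathrm{lf}(T_1)+2\Delta\le4k$ marks, and $|I|\le|T|$. By \eqref{eq:cost} and Lemma~\ref{lem:cluster}, we can choose $C_0$ so that the ratio of the child's potential to $\Psi$ is at most $(x/n)^{|T|}z^k\pi(R)^{l+|J|}$. We have $z\pi(R)\le y\le1$ and $z/n\le y^3/(D+2)$. By \eqref{eq:leaves}, the ratio is therefore at most
\begin{equation}\label{eq:weight}
\Big(\frac xn\Big)^{|T_1|}y^{\mathrm{lf}(T_1)}\Big(\frac{y}{D+2}\Big)^{\Delta}.
\end{equation}

We sum \eqref{eq:weight} over all children, giving the empty cluster weight $1$. Given $T_1$, there are at most $2^{\mathrm{lf}(T_1)}$ choices of $J$. Each edge of $T\setminus T_1$ joins a vertex of $T_1$ to one of the at most $D+2$ vertices of $U\cup V(T_1)$. So the sum over these edges contributes a factor of at most $e^{y(|T_1|+1)}$. The total is at most
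\[ e^y\sum_{T_1}\Big(\frac{xe^y}{n}\Big)^{|T_1|}(2y)^{\mathrm{lf}(T_1)}, \]
where the sum is over all trees in the complete graph on $[n]$ that are rooted at $v$.

Let $1+G_j$ be the part of this last sum that comes from trees of depth at most $j$. Put $x'=(1+x)/2$, so that $xe^y\le x'<1$ for small $y$. We have $G_0=0$, and decomposing at the root gives
\[ 1+G_{j+1}\le\exp\big(x'(G_j+2y)\big). \]
Choose $C_1$ with $x'(C_1+2)<C_1$. For small $y$, induction gives $G_j\le C_1y$ for all $j$. The nonempty clusters thus contribute at most $e^y(1+C_1y)-1=O(y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Consider a term with potential $\Psi$ and at least one active vertex. Its child with $T=\emptyset$ has potential $\Psi/(1+\eta)$. By Lemma~\ref{lem:sum}, for small $y$ all of its children together have potential at most $\Psi$. Hence the final descendants of any term have total potential at most that of the term.

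At most two non-final terms have $\beta=\emptyset$, and each has potential at most $(1+\eta)^2\E[g^2]$. Every final term with $\beta\ne\emptyset$ descends from one of them through a child with $T\ne\emptyset$. By Lemma~\ref{lem:sum}, these final terms have total potential $O(y)\E[g^2]$. Lemma~\ref{lem:marks} and \eqref{eq:dual} now give
\[ \E[gf]^2\le O(y)\,\E[f^2]\,\E[g^2], \]
which proves Theorem~\ref{thm:gap}.\qed

\end{document}
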